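# Universal Subsampling for Generalized Linear Regression Models under Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** An optimal subsample for a generalized linear model (GLM) is tailored to one estimator and one criterion, and it depends on the unknown parameter. We show that a single subsample can replace all those chosen without seeing unmeasured responses. Consider a correctly specified normal, binomial, Poisson, negative binomial or Gamma model whose likelihood and Fisher weight are log-concave in the linear predictor. For every design with $N$ rows, $O(n+\log N)$ sequentially measured responses suffice to simulate every sampling rule that measures $n$ responses, within total variation $\varepsilon$. This holds outside an $\varepsilon$-fraction of a given compact convex parameter set, with a constant depending only on the model, the dimension and $\varepsilon$. The order is optimal for logit, probit and complementary log-log regression. We then determine, for all continuous strictly increasing links and in dimension at least three, when the exceptional parameters can be removed. This is possible on every design if and only if the Hellinger distance is doubling along the linear predictor.

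**Keywords:** generalized linear models; measurement constraints; nonnatural links; unbounded covariates; comparison of experiments

## 1. Introduction

In many large data sets the covariates are available for all $N$ units, but only a few responses can be measured. The most informative units of a GLM depend on the unknown parameter. With unbounded covariates this dependence is severe, because an arbitrarily small change of the parameter can make the best unit useless.

Much work has addressed the choice of a subsample. Refs. [1,2] derive optimal sampling probabilities when all responses are known. Ref. [3] treats measurement constraints, and Ref. [4] improves its estimator under moment conditions. Ref. [5] computes nearly optimal subdata at a given parameter value, and Ref. [6] analyzes a two-stage design under regularity conditions. Our starting point is Ref. [7], which studies subsampling estimators with unbounded covariates and nonnatural links. Its conditions still restrict the leverages, the Fisher weights or the moments of the design. We ask what can be achieved with no condition on the design.

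The closest guarantees concern logistic regression. Ref. [8] constructs an adaptive pilot for bounded covariates. Ref. [9] competes with the minimax algorithm on any given pool, for one prediction loss. Its cost is polynomial in that of the competitor and polylogarithmic in bounds on the covariates and the parameter. Our cost is linear in that of the competitor, is free of such bounds, and covers all competitors and losses at once. In exchange, our logistic guarantee omits a small set of parameters, and our dependence on the dimension is much worse.

The contributions are as follows: (1) for the standard GLMs, we construct a subsample of size $O(n+\log N)$ that simulates every rule of size $n$, on every design and at most parameters; (2) we show that this order is optimal for the standard binary models; (3) for continuous strictly increasing links, we give a necessary and sufficient condition for the same guarantee at every parameter, in dimension at least three.

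For linear models, the idea that one design can serve all purposes goes back to Kiefer and Wolfowitz [10]. Our proofs use information-gain arguments from active learning [11,12], floating bodies [13] and Clarkson's reweighting method [14]. The necessity proof adapts the circle example of [12].

Section 2 introduces the setting, Section 3 states the results, and Section 4 discusses what remains open. The proofs are given in Appendix A.

## 2. Preliminaries

### 2.1. Generalized Linear Models

The design $x_1,\dots,x_N\in\mathbb R^p$, $N\ge2$, is known and arbitrary. Random designs are covered by conditioning. The parameter $\beta$ lies in a known convex body $\Theta$, that is, a compact convex set with nonempty interior. The responses $Y_i$ are independent with densities $f(\cdot\mid x_i^T\beta)$ with respect to a measure $\nu$, where

$$f(y\mid t)=c(y)\exp\{y\psi(t)-b(\psi(t))\}.$$

The exponential family is nondegenerate. Throughout, the link $\psi$ is a continuous strictly increasing map from $\mathbb R$ into the interior of the natural parameter space. Put $l(t,y)=-\log f(y\mid t)$ and

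$$a(s,t)=\int\sqrt{f(y\mid s)f(y\mid t)}\,\nu(dy),\qquad H=\sqrt{1-a},\qquad d=-\log a .$$

Here $a$ is the affinity and $H$ is the Hellinger distance. When $\psi$ is continuously differentiable, define

$$\varphi(t)=\dot\psi(t)^2\,\ddot b(\psi(t)),\qquad g(t)=\int_0^t\sqrt{\varphi(u)}\,du,\qquad M_S(\beta)=\sum_{i\in S}\varphi(x_i^T\beta)x_ix_i^T .$$

We call $\varphi$ the Fisher weight. The matrix $M_S(\beta)$ is the Fisher information of the subset $S$.

### 2.2. Universal Subsamples

A *rule of size $n$* measures at most $n$ responses, one at a time, and then returns an output. Its choices may depend on the design, on the responses already measured and on independent randomization. Examples include uniform and leverage sampling, the two-step methods of [3,4], and all sequential designs, each followed by any estimator or test. We write $\mathcal A(Y)$ for the output of a rule $\mathcal A$ on the response vector $Y$.

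**Definition 1.** A rule of size $m$ with output $\tilde Y\in\mathbb R^N$ is an *$(n,\varepsilon)$-universal subsample on $\Theta'\subset\Theta$* if, for every $\beta\in\Theta'$ and every rule $\mathcal A$ of size $n$,

$$\mathrm{TV}\big(\mathcal L_\beta\{\mathcal A(\tilde Y)\},\ \mathcal L_\beta\{\mathcal A(Y)\}\big)\le\varepsilon .$$

Here $\mathcal L_\beta$ denotes the law under $\beta$, and TV is the total variation distance.

Thus $m$ responses are measured once and the rest are imputed. An analyst who later runs a rule of size $n$ on the completed data obtains almost the same distribution as on the real data. In particular, on $\Theta'$ the subsample has Le Cam deficiency [15] at most $\varepsilon$, in total variation, with respect to every experiment of size $n$.

## 3. Main Results

### 3.1. Universal Subsamples for GLMs with Unbounded Covariates

**Theorem 1.** *Suppose that $\psi$ is twice continuously differentiable with $\dot\psi>0$. Assume that:*

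*(A.1) $l(t,y)$ is convex in $t$ for every $y$.*

*(A.2) $\log\varphi$ is concave.*

*(A.3) $H^2(s,t)\ge c_0\min\{1,(g(t)-g(s))^2\}$ for all $s,t$ and some $c_0>0$.*

*For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on the model, $p$ and $\varepsilon$, with the following property. For every design, every $\Theta$ and every $n\ge1$, there is an $(n,\varepsilon)$-universal subsample of size at most*

$$C(n+\log N)$$

*on a set $\Theta'$ with $\mathrm{vol}(\Theta')\ge(1-\varepsilon)\mathrm{vol}(\Theta)$.*

The set $\Theta'$ may depend on the design and on $n$, but it is the same for all the simulated rules.

Condition (A.3) holds for every smooth increasing link in the five usual families, with known dispersion. Indeed, put $\Delta=|g(t)-g(s)|$. Then $d=\Delta^2/8$ for normal and Poisson responses, and $d=-k\log\cos(\Delta/(2\sqrt k))$ for binomial responses with $k$ trials. For Gamma and negative binomial responses with shape $k$, one has $d=k\log\cosh(\Delta/(2\sqrt k))$.

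Conditions (A.1) and (A.2) hold in the following models, where $\Phi$ is the normal distribution function. For the probit link, use $0<(-\log\Phi)''<1$.

| Model | $\varphi(t)$ |
|---|---|
| Logit | $e^t/(1+e^t)^2$ |
| Probit | $\dot\Phi(t)^2/\{\Phi(t)\Phi(-t)\}$ |
| Complementary log-log | $e^{2t}/\{\exp(e^t)-1\}$ |
| Poisson, log link | $e^t$ |
| Negative binomial, log link | $ke^t/(k+e^t)$ |
| Normal, identity link; Gamma, log link | constant |

If $m/(n+\log N)\to\infty$, we may let $\varepsilon\to0$ slowly. Along parameters in $\Theta'$, one subsample of size $m$ then reproduces every limit law, coverage probability and power attainable with $n$ measurements.

The subsample also gives one estimator that meets the information bounds of all subsets simultaneously, up to a constant.

**Theorem 2.** *Under the conditions of Theorem 1, assume that $\partial_t^2l(t,y)\ge c\varphi(t)$ for all $t,y$ and some $c>0$. Then $C$, $\Theta'$ and the subsample can be chosen so that an estimator $\tilde\beta$ computed from the subsample satisfies*

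$$P_\beta\Big\{\max_{|S|\le n}(\tilde\beta-\beta)^TM_S(\beta)(\tilde\beta-\beta)\le C\Big\}\ge1-\varepsilon,\qquad\beta\in\Theta'.$$

The additional condition holds for natural links and for the probit and complementary log-log links. The maximum includes subsets chosen with knowledge of $\beta$, whatever their leverages.

### 3.2. Optimality of the Subsample Size

**Theorem 3.** *Consider the logit, probit or complementary log-log model with $\Theta=[1,2]^2$. There are $c,\varepsilon_0>0$ such that, for all $N\ge2$ and $1\le n\le N$, some design has the following property. Every $(n,\varepsilon_0)$-universal subsample on a set of area at least $1-\varepsilon_0$ has size at least $c(n+\log N)$.*

### 3.3. Universal Subsamples at Every Parameter

We now drop (A.1)–(A.3) and differentiability of the link. Consider the doubling condition:

(B) There is $\kappa<\infty$ such that $H(t,t+2s)\le\kappa H(t,t+s)$ for all $t,s\in\mathbb R$.

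**Theorem 4.** *Let $\psi$ be any continuous strictly increasing link.*

*(a) Suppose that (B) holds. For every design, every $\Theta$, every $n\ge1$ and every $\varepsilon\in(0,1)$, there is an $(n,\varepsilon)$-universal subsample on all of $\Theta$ of size at most $C(n+\log N)$. The constant depends only on $\kappa$, $p$ and $\varepsilon$.*

*(b) Suppose that (B) fails, and let $p\ge3$ and $\Theta=[-1,1]^p$. For every integer $Q\ge4$, there are $n$ and a design with $N=Qn$ rows on which every $(n,1/4)$-universal subsample on all of $\Theta$ has size at least $N/2400$.*

For large $Q$, the bound in (b) exceeds $C(n+\log N)$. Hence (B) is necessary and sufficient when $p\ge3$.

Condition (B) fails for binomial, Poisson and negative binomial responses, whatever the link. In these families the response law converges as $t\to-\infty$, so $H(-2s,-s)\to0$ while $H(-2s,0)$ does not. The exceptional set in Theorem 1 therefore cannot be removed for these models.

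Suppose next that (A.3) holds and that $\varphi(t)$ is of order $(1+|t|)^{\tau_\pm}$ on the two half-lines. Then (B) holds exactly when $\tau_+,\tau_-\ge-2$. To see this, note that $H$ is comparable to $\min\{1,\Delta\}$ by (A.3) and Lemma A1. If an interval is short relative to one plus its distance from the origin, then $\varphi$ varies by a bounded factor on its double. When $\tau_\pm\ge-2$, all other intervals have $\Delta$ bounded below. A smaller exponent makes the response law converge at one end.

In particular, under (A.3), Theorem 4(a) covers weights bounded away from zero and infinity, as in the conditional theory of [7]. It also covers Gamma regression with mean $\log(1+e^t)$.

## 4. Conclusions and Future Work

For the GLMs of Theorem 1, a single subsample of size $O(n+\log N)$ replaces all rules of size $n$, on any design and at most parameters. For general increasing links and $p\ge3$, Hellinger doubling decides whether this is possible at every parameter.

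The results assume a correctly specified model, and they count measurements rather than computing time. The constants in our proofs grow at least exponentially with $p$. It would be useful to determine their correct order, and to find the optimal size at most parameters for links that satisfy neither (A.1) nor (B).

## Appendix A. Technical Details

Constants $c,C$ may change between occurrences. They never depend on the design, $\Theta$, $n$ or $N$. For $K\subset\mathbb R^p$, put

$$w_i(K)=\sup_{\theta,\theta'\in K}x_i^T(\theta-\theta'),\qquad H_i(K)=\sup_{\theta,\theta'\in K}H(x_i^T\theta,x_i^T\theta'),$$

with value zero for the empty set. Given $\beta$ and the history of a rule, the unmeasured responses remain independent with their original laws.

**Lemma A1.**

*(i) If $r\le s\le t$, then $d(r,t)\ge d(r,s)+d(s,t)$. Hence $H$ increases with the interval, and taking the closed convex hull does not change $H_i(K)$.*

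*(ii) Let $r<s$ and $R=\{f(Y\mid s)/f(Y\mid r)\}^{1/2}$. Then $E_tR\le a(r,s)$ for $t\le r$, and $E_tR^{-1}\le a(r,s)$ for $t\ge s$.*

*(iii) Let $\beta$ be random and let $Z$ be a finite-valued function of $\beta$. Suppose that the events $\{x_i^T\beta\le-1\}$ and $\{x_i^T\beta\ge1\}$ are determined by $Z$ and each have probability at least $\gamma$. Then the mutual information satisfies $I(Z;Y_i)\ge\gamma H^2(-1,1)$.*

*(iv) If $\psi$ is continuously differentiable, then $H(s,t)\le|g(t)-g(s)|$. Under (A.2) and (A.3), there is $c_1\in(0,1]$ with $H^2(t-s,t+s)\ge c_1\min\{1,s^2\varphi(t)\}$.*

**Proof.** For $s\le t$,

$$d(s,t)=\frac12\int_{\psi(s)}^{\psi(t)}\min\{z-\psi(s),\psi(t)-z\}\,\ddot b(z)\,dz,$$

which gives (i). For (ii), $R$ increases with $Y$, the law of $Y$ increases stochastically with $t$, and $E_rR=E_sR^{-1}=a(r,s)$.

For (iii), let $q_-,q_+$ be the densities of $Y_i$ given the two events, and let $q$ be its marginal density. By Cauchy–Schwarz and (ii),

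$$\int\sqrt{q_-q_+}\le\Big(\int q_-R\int q_+R^{-1}\Big)^{1/2}\le a(-1,1).$$

Since $\mathrm{KL}(q_\pm\|q)\ge\|\sqrt{q_\pm}-\sqrt q\|_2^2$, we obtain

$$I(Z;Y_i)\ge\tfrac\gamma2\|\sqrt{q_-}-\sqrt{q_+}\|_2^2\ge\gamma H^2(-1,1).$$

For (iv), the curve $t\mapsto\sqrt{f(\cdot\mid t)}$ has speed $\sqrt\varphi/2$ in $L^2(\nu)$, which gives the first bound. For the second, let $s>0$. If $\varphi$ is monotone, then $g(t+s)-g(t-s)\ge s\sqrt{\varphi(t)}$. Otherwise $\varphi$ has a maximum point $t^*$, and by symmetry we may assume $t\le t^*$. Then $\varphi\ge c\varphi(t)$ on $[t,t^*+1]$. The interval $[t,t+s]$ either lies in this interval or contains $[t^*,t^*+1]$. Thus $g(t+s)-g(t)\ge c\min\{1,s\sqrt{\varphi(t)}\}$, and (A.3) applies. □

**Lemma A2.**

*(i) Run a rule under two product laws for the responses. If the squared Hellinger distances of the measured units sum to at most $\Delta$ along every path, then the two laws of its history are within $\sqrt{2\Delta}$ in total variation.*

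*(ii) Suppose that a rule returns $\tilde\beta$ such that, for each $\beta\in\Theta'$, with probability at least $1-\varepsilon/2$,*

$$H(x_i^T\beta,x_i^T\tilde\beta)\le\varepsilon/\sqrt{8n}\quad\text{for all unmeasured }i.\tag{A1}$$

*Keep the measured responses and draw the others independently from $f(\cdot\mid x_i^T\tilde\beta)$. The result is $(n,\varepsilon)$-universal on $\Theta'$.*

**Proof.** Fix the randomization and assume $\Delta\le1$. By induction on the number of steps, the affinity of the histories is at least $1-\Delta$, because $(1-h^2)(1-\Delta+h^2)\ge1-\Delta$ for $h^2\le\Delta$. Total variation is at most $(1-\text{affinity}^2)^{1/2}$, which gives (i). For (ii), condition on the history and on $\tilde\beta$. On the event (A1), apply (i) with $\Delta=\varepsilon^2/8$. □

**Lemma A3.**

*(i) A compact set of vectors in $\mathbb R^p$ contains at most $p$ vectors of which every member is a linear combination with coefficients in $[-1,1]$.*

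*(ii) For $\delta\in(0,1]$, a compact convex set $K$ is a union of at most $(5/\delta)^p$ sets $Z$ with $w_i(Z)\le\delta w_i(K)$ for all $i$.*

**Proof.** For (i), choose from the set a basis of its span with maximal volume, and use Cramer's rule. This is the *barycentric spanner* of [16]. For (ii), use the norm with unit ball $K-K$ on the span of $K-K$. By comparing volumes, $K$ is covered by at most $(1+4/\delta)^p$ balls of radius $\delta/2$. □

The next step uses pairwise tests in the manner of Le Cam and Birgé [15,17].

**Lemma A4.** *Let a compact convex set $K$ be a union of $M$ sets $Z$ with $H_i(Z)\le h/4$ for all unmeasured $i$, and let $\alpha\in(0,1)$. With at most $M^2\lceil4h^{-2}\log(M/\alpha)\rceil$ further measurements, one can find a compact convex $K'\subset K$ such that $H_i(K')\le h$ for all $i$ still unmeasured, and $P_\beta(\beta\notin K')\le\alpha$ for all $\beta\in K$.*

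**Proof.** Put $k=\lceil4h^{-2}\log(M/\alpha)\rceil$. Say that an unmeasured unit $i$ separates $Z$ and $Z'$ if the intervals spanned by $x_i^TZ$ and $x_i^TZ'$ have a gap whose endpoints are at Hellinger distance at least $h/2$. For each pair of sets, select $k$ separating units, or all of them if there are fewer. Measure all selected units.

For a pair with $k$ selected units, let $s_i$ and $s_i'$ be the endpoints of the gap next to $Z$ and $Z'$, respectively. Discard $Z$ if $\prod_if(Y_i\mid s_i')\ge\prod_if(Y_i\mid s_i)$, and discard $Z'$ otherwise. By Lemma A1(ii) and Markov's inequality, this test discards a set containing $\beta$ with probability at most $(1-h^2/4)^k\le\alpha/M$.

Let $K'$ be the closed convex hull of the surviving sets. No unmeasured unit separates two survivors, so $H_i(K')\le h/4+h/2+h/4$. □

**Lemma A5.** *Let $\Pi$ have density $e^{-V}$ on a convex body $K$, where $V$ is convex and twice continuously differentiable. Let $W,W'$ be independent with law $\Pi$, and let $\sigma(x)$ be the standard deviation of $x^TW$. Define*

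$$D_\gamma(\Pi)=\{\theta:\ P(x^TW\le x^T\theta)\ge\gamma\text{ for all }x\in\mathbb R^p\}.$$

*(i) For $x\ne0$, the density of $x^TW$ is at most $1/\sigma(x)$. The set $D_\gamma(\Pi)\subset K$ is compact and convex, and the interval $x^TD_\gamma(\Pi)$ has length at most $2\sigma(x)/\sqrt\gamma$.*

*(ii) For $\alpha\in(0,1)$ and $\gamma(\alpha)=\{\alpha^2/(4p)\}^p\,\alpha^2/(4^{p+1}e)$, one has $\Pi(D_{\gamma(\alpha)}(\Pi))\ge1-\alpha$.*

*(iii) There is $C=C(p,\alpha)$ with $P\{(W'-W)^T\nabla^2V(W)(W'-W)>C\}\le\alpha$.*

**Proof.** We use three facts from Section 5 of [18]. Marginals of log-concave laws are log-concave. A univariate log-concave density is bounded by the reciprocal of its standard deviation. A halfspace containing the mean of a log-concave law has mass at least $1/e$. Part (i) follows from the first two facts and Chebyshev's inequality, since $D_\gamma(\Pi)$ is an intersection of closed halfspaces.

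Let $\mu=EW$, let $W''$ be either $W'$ or $\mu$, and put $W_u=(1-u)W+uW''$. A change of variables gives

$$0\le\mathrm{KL}\big(\mathcal L(W_u,W'')\,\|\,\mathcal L(W,W'')\big)=-p\log(1-u)+EV(W_u)-EV(W).\tag{A2}$$

Convexity gives $EV(W_u)\le EV(W)$. By Pinsker's inequality, the two laws in (A2) are therefore within $\sqrt{pu}$ in total variation for $u\le1/2$.

For (ii), take $W''=\mu$. Write $\pi$ for the density and $z^*$ for a mode. For $\zeta\in(0,1)$,

$$P\{\pi(W)<\zeta\pi(z^*)\}\le\sqrt\zeta\int\sqrt{\pi(z)\pi(z^*)}\,dz\le\sqrt\zeta\int\pi\Big(\frac{z+z^*}2\Big)dz=2^p\sqrt\zeta .$$

If $\pi(z)\ge\zeta\pi(z^*)$, log-concavity gives $\pi((1-u)z+uv)\ge\zeta\pi(v)$ for all $v$. Integrating over $\{v:x^Tv\le x^T\mu\}$ shows that $(1-u)z+u\mu\in D_{u^p\zeta/e}(\Pi)$. Hence this set has mass at least $1-\sqrt{pu}-2^p\sqrt\zeta$. Take $u=\alpha^2/(4p)$ and $\zeta=\alpha^2/4^{p+1}$.

For (iii), take $W''=W'$ and $G(u)=V(W_u)$. By (A2) at $u=1/2$,

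$$E\int_0^1\min(u,1-u)G''(u)\,du=E\{G(0)+G(1)-2G(1/2)\}\le2p .$$

With $\lambda=\alpha^2/(8p)$, some $u\in[\lambda,2\lambda]$ thus satisfies $EG''(u)\le2p/\lambda^2$. Moreover,

$$(W'-W_u)^T\nabla^2V(W_u)(W'-W_u)=(1-u)^2G''(u).$$

This exceeds $4p/(\alpha\lambda^2)$ with probability at most $\alpha/2$. Replacing $W_u$ by $W$ changes that probability by at most $\sqrt{2p\lambda}=\alpha/2$. □

**Proof of Theorem 1.** Put $\alpha=\varepsilon^2/42$, and let $\beta$ be uniform on $\Theta$. We maintain a shrinking compact convex set $K$, determined by the history and initially equal to $\Theta$. With $L$ the set of measured units, let $\Pi$ have density proportional to

$$1_K(\theta)\prod_{i\in L}f(Y_i\mid x_i^T\theta).$$

This is the conditional law of $\beta$ given the history and the event $\beta\in K$. By (A.1), Lemma A5 applies to it. In particular, replacing $K$ by $D_{\gamma(\alpha')}(\Pi)$ loses $\beta$ with probability at most $\alpha'$.

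To *abort* means to stop with $K=\emptyset$. We abort if $K$ has empty interior, which loses $\beta$ with probability zero. Units with $x_i=0$ need no attention. Write $\sigma_i=\sigma(x_i)$ and

$$r_i(K)=w_i(K)^2\max_{\theta\in K}\varphi(x_i^T\theta).$$

This quantity can only decrease as $K$ shrinks.

*Step 1: search.* Put $\gamma=\gamma(\alpha)/2$. As long as some unmeasured unit satisfies

$$\Pi(x_i^T\beta\le-1)\ge\gamma\quad\text{and}\quad\Pi(x_i^T\beta\ge1)\ge\gamma,$$

measure the first such unit. Let $Z$ be the cell containing $\beta$ in the arrangement of the hyperplanes $x_i^T\theta=\pm1$. It almost surely takes one of at most $(2N+1)^p$ values. By Lemma A1(iii) and the chain rule for mutual information, the expected number of measurements is at most

$$\frac{p\log(2N+1)}{\gamma H^2(-1,1)}.$$

Abort if $1/\alpha$ times this number would be exceeded, which has probability at most $\alpha$. When the search ends, replace $K$ by $D_{2\gamma}(\Pi)$.

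Consider an unmeasured unit with $\Pi(x_i^T\beta\le-1)<\gamma$ at the end of the search. The other case is symmetric. By Lemma A5(i), every $t\in x_i^TK$ satisfies $t+1\ge\gamma\sigma_i$, and hence $w_i(K)\le C(t+1)$.

By (A.2), on $[-1,\infty)$ the function $\varphi$ either eventually decays exponentially or is nondecreasing. In the first case $(1+t)^2\varphi(t)$ is bounded, so $r_i(K)\le C$. In the second case we call the unit *strong*. For a strong unit, $\varphi\ge c$ on $x_i^TK$, and $\log\varphi$ is $C$-Lipschitz there by concavity.

*Step 2: strong units.* For each unmeasured strong unit, put $v_i=\min_{\theta\in K}\sqrt{\varphi(x_i^T\theta)}$. Measure the units of a barycentric spanner of the vectors $v_ix_i$. For each such unit $j$, let $\hat t_j$ maximize $f(Y_j\mid t)$ over $t\in x_j^TK$.

Suppose that $\beta\in K$. Put $t=x_j^T\beta$, and take an integer $k$ with $2pe^{-c_0k}\le\alpha$. If $\hat t_j\ge t+k/v_j$, then $[t,t+k/v_j]\subset x_j^TK$, and (A.1) gives $f(Y_j\mid t+k/v_j)\ge f(Y_j\mid t)$. This has probability at most

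$$a(t,t+k/v_j)\le e^{-c_0k},$$

where we apply Lemma A1(i) and (A.3) to $k$ equal subintervals. The lower deviation is bounded in the same way.

Intersect $K$ with the slabs $|x_j^T\theta-\hat t_j|\le k/v_j$. This loses $\beta$ with probability at most $\alpha$. By the spanner property, $v_iw_i(K)\le2pk$ for all unmeasured strong units. Since $v_i\ge c$, their widths are now bounded, so $\varphi$ varies by a bounded factor on each $x_i^TK$. Perform this step once more with the updated $v_i$. We obtain

$$r_i(K)\le C\quad\text{for every unmeasured }i.\tag{A3}$$

*Step 3: refinement.* We use two observations. First, suppose that $r_i(K)\le A$ for all unmeasured $i$. By Lemmas A1(iv) and A3(ii), the hypothesis of Lemma A4 holds with

$$M\le(5+20\sqrt A/h)^p.\tag{A4}$$

Second, suppose that $H_i(K)\le h<\sqrt{c_1}$, and let $t\in x_i^TD_\gamma(\Pi)$ for some $\gamma>0$. The density bound in Lemma A5(i) shows that $t\pm\gamma\sigma_i\in x_i^TK$. Lemma A1(iv) then gives $c_1\gamma^2\sigma_i^2\varphi(t)\le h^2$. Therefore

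$$r_i(D_\gamma(\Pi))\le4h^2/(c_1\gamma^3).\tag{A5}$$

Put $h_j=2^{j-J-1}\sqrt{c_1}$, where $J\ge0$ is the smallest integer for which $h_0\le\varepsilon/\sqrt{8n}$. Then $h_0^{-2}\le Cn$. By (A3), (A4) and Lemma A4, at most $C$ measurements give $H_i(K)\le h_J$ for all unmeasured $i$, with error probability at most $\alpha$.

For $j=J-1,\dots,0$, put $\alpha_j=\alpha/(j+1)^2$. Replace $K$ by $D_{\gamma(\alpha_j)}(\Pi)$, and then apply Lemma A4 with $h_j$ and $\alpha_j$. By (A4) and (A5), the number $M$ is bounded by a fixed polynomial in $j+1$. These levels together cost at most

$$C\sum_{j\ge0}(j+1)^C4^{-j}h_0^{-2}\le Cn$$

measurements. Finally, replace $K$ by $D_{\gamma(\alpha)}(\Pi)$ once more. For every unmeasured unit,

$$H_i(K)\le\varepsilon/\sqrt{8n},\qquad r_i(K)\le C/n.\tag{A6}$$

*Step 4: conclusion.* The rule has size at most $C(n+\log N)$. The three steps lose $\beta$ with probabilities at most $2\alpha$, $2\alpha$ and $6\alpha$.

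Draw $\tilde\beta$ from the posterior on all of $\Theta$, given the final history. Then $\beta$ and $\tilde\beta$ are conditionally independent with the same law. Hence both lie in $K$ with probability at least $1-20\alpha$. Lemma A5(iii), applied to this posterior, shows that outside a further event of probability at most $\alpha$,

$$\sum_{i\in L}\partial_t^2l(x_i^T\beta,Y_i)\{x_i^T(\tilde\beta-\beta)\}^2\le C.\tag{A7}$$

Let $\Theta'$ be the set of $\beta$ at which $\beta,\tilde\beta\in K$ and (A7) hold together with probability at least $1-\varepsilon/2$. Since $21\alpha=\varepsilon^2/2$, Markov's inequality gives $\mathrm{vol}(\Theta')\ge(1-\varepsilon)\mathrm{vol}(\Theta)$. Now (A6) and Lemma A2(ii) prove the theorem. □

**Proof of Theorem 2.** Use the same construction and the same event. For $|S|\le n$, the measured units contribute at most $C$ to the quadratic form, by (A7) and the additional assumption. The unmeasured units contribute at most $n\cdot C/n$, by (A6). □

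**Proof of Theorem 3.** Let $m$ be the size of the subsample. It suffices to give one design forcing $m\ge cn$ and another forcing $m\ge c\log N$.

First take $x_i=(n^{-1/2},0)^T$ for all $i$. If $\varepsilon_0<1/4$, then $\Theta'$ contains two points whose first coordinates differ by at least $1/2$. Between these points, each unit has $c/n\le H^2\le C/n$. The laws of $n$ responses are thus at total variation distance at least $1-e^{-c}$. Universality and Lemma A2(i) give

$$1-e^{-c}-2\varepsilon_0\le\sqrt{2Cm/n}.$$

For small $\varepsilon_0$, this yields $m\ge cn$.

The second design follows the one-way communication bound for comparing two integers [19]. Put $\ell=\lfloor\log_2N\rfloor$, and let $\beta=(\beta_1,\beta_2)^T$ be uniform on $\Theta$. For $1\le j<2^\ell$, let $z_j$ be the $j2^{-\ell}$-quantile of $\beta_2/\beta_1$ and set $x_j=R(-z_j,1)^T$. The remaining rows are zero. The number $k$ of these quantiles below $\beta_2/\beta_1$ is uniform on $\{0,\dots,2^\ell-1\}$. For large $R$, with probability at least $1-\varepsilon_0$, one has $Y_j=1\{k\ge j\}$ for all $1\le j<2^\ell$.

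Each binary digit of $k$ equals $1\{k\ge j\}$ for an index $j$ determined by the preceding digits. At each $\beta\in\Theta'$, apply universality to the rule that returns this $Y_j$. It follows that $\tilde Y_j$ differs from the digit with probability at most $3\varepsilon_0$.

If $\varepsilon_0\le1/30$, Fano's inequality shows that each digit has entropy at most half a bit given $\tilde Y$ and the preceding digits. Thus $I(k;\tilde Y)\ge\ell/2$ bits. Given the randomization, $\tilde Y$ is a function of at most $m$ binary responses. Hence $m\ge\ell/2$. □

**Lemma A6.** *Assume (B), and put $\kappa_\lambda=\kappa^{1+\lceil\log_2\lambda\rceil}$ for $\lambda\ge1$.*

*(i) If $|u|\le\lambda|s|$, then $H(t,t+u)\le\kappa_\lambda H(t,t+s)$.*

*(ii) $H(t,t+s)\to1$ as $s\to\infty$.*

*(iii) There is $\delta=\delta(\kappa)\in(0,1)$ such that $Z\subset K$, $w_i(Z)\le\delta w_i(K)<\infty$ and $H_i(K)\le1/2$ imply $H_i(Z)\le H_i(K)/8$.*

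**Proof.** One has $H(t,t-s)\le H(t+s,t-s)\le\kappa H(t+s,t)$. Iterating (B) gives (i). By (i) and Lemma A1(i),

$$d(t,t+2s)\ge d(t,t+s)+\kappa^{-2}H^2(t,t+s),$$

and iteration gives (ii).

When $H\le1/2$, one has $H^2\le d\le2H^2$. Doubling an interval inside the interval spanned by $x_i^TK$ therefore multiplies $d$ by at least $1+1/(2\kappa^2)$. Such a doubling is possible on one side whenever the length is at most $w_i(K)/3$. Repeating it sufficiently often gives (iii). □

The next lemma uses a minimum distance construction related to [20].

**Lemma A7.** *Assume (B), and let $\eta\in(0,1)$. There is $k=k(p,\kappa,\eta)$ with the following property. For any probabilities $\pi_i$ on the unmeasured units, a batch of expected size at most $k$ yields a closed set $B\subset\Theta$ such that*

$$P_\beta(\beta\in B)\ge1-\eta\ \text{ for all }\beta\in\Theta,\qquad\sum_{i\text{ still unmeasured}}\pi_iH_i(B)^2\le\eta .$$

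**Proof.** Measure unit $i$ independently with probability $\min(1,k\pi_i)$, and let $\xi_i$ indicate this event. Only units in $U=\{i:k\pi_i<1\}$ can remain unmeasured.

Take an integer $q\ge24p\kappa_p^2/\eta$. Let $F_t$ be the distribution function of $f(\cdot\mid t)$, and let $y_j(t)$ be its smallest $j/q$-quantile, for $1\le j<q$. Consider the sets

$$A=\{(x,y):x^Tv\ge0,\ y\le y_j(x^T\theta)\},\qquad v,\theta\in\mathbb R^p,\quad1\le j<q .$$

Since $y_j$ is nondecreasing, for fixed $(x,y)$ and $j$ each condition is a halfspace condition, possibly trivial, on $v$ or $\theta$. The class therefore has VC dimension bounded in terms of $p$ and $q$. Define

$$\hat\mu(A)=\frac1k\sum_{i\in U}\xi_i1_A(x_i,Y_i),\qquad\mu_\theta(A)=\sum_{i\in U}\pi_iP_\theta\{(x_i,Y_i)\in A\}.$$

For a class of VC dimension $V$, the expected supremum of the absolute Rademacher sum over $r$ points is at most $C\sqrt{Vr}$; see Chapters 3 and 4 of [21]. Symmetrization and $E\sum_i\xi_i\le k$ thus give

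$$E_\beta\sup_A|\hat\mu(A)-\mu_\beta(A)|\le C(p,q)/\sqrt k .$$

Let $B$ be the closure of $B_0=\{\theta\in\Theta:\sup_A|\hat\mu(A)-\mu_\theta(A)|\le q^{-2}\}$. For large $k$, Markov's inequality gives the required coverage.

If $s\le t$, the monotone likelihood ratio gives $F_s\ge F_t$ and

$$H^2(s,t)\le\mathrm{TV}(F_s,F_t)=\sup_y(F_s-F_t)(y)\le\frac1q+\sum_{j<q}(F_s-F_t)(y_j(s)).$$

For the last inequality, use the largest $j<q$ with $j/q\le F_s(y)$. If there is none, then $F_s(y)<1/q$.

Let $\theta,\theta'\in B_0$. Sum this inequality with weights $\pi_i$ over the units of $U$ with $x_i^T(\theta'-\theta)\ge0$. Each $j$ contributes $\mu_\theta(A)-\mu_{\theta'}(A)\le2q^{-2}$ for one set $A$ of the class. Exchanging $\theta$ and $\theta'$ and adding, we obtain

$$\sum_{i\in U}\pi_iH^2(x_i^T\theta,x_i^T\theta')\le6/q .$$

By continuity, this also holds on $B$.

If $B$ is nonempty, fix $\theta_0\in B$, and let the vectors $\theta_j-\theta_0$ form a barycentric spanner of $B-\theta_0$. For $\theta\in B$, one has $|x_i^T(\theta-\theta_0)|\le p\max_j|x_i^T(\theta_j-\theta_0)|$. By Lemma A6(i),

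$$H_i(B)^2\le4\kappa_p^2\sum_jH^2(x_i^T\theta_0,x_i^T\theta_j).$$

The weighted sum over $U$ is therefore at most $24p\kappa_p^2/q\le\eta$. □

**Proof of Theorem 4(a).** Put $\alpha=\varepsilon/8$ and $h^*=1/(4\kappa_p)$. Choose $\eta$ so small that $\kappa\eta^{1/4}<h^*$ and $\eta+3p\sqrt\eta\le\alpha$.

Give every unit weight one, and perform $T=\lceil\eta^{-1}\log N\rceil$ rounds. In round $r$, apply Lemma A7 to the normalized weights of the unmeasured units, obtaining a set $B_r$. Then double the weight of every unmeasured unit with $H_i(B_r)>\eta^{1/4}$. If all units become measured, return $\tilde Y=Y$.

The doubled units carry at most a fraction $\sqrt\eta$ of the weight. The total weight of the unmeasured units thus never exceeds $N(1+\sqrt\eta)^T$. Let $U^*$ be the set of units unmeasured after all the rounds. Each of its members has been doubled at most

$$\frac{\log N+\sqrt\eta\,T}{\log2}\le3\sqrt\eta\,T\tag{A8}$$

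times. Choose $r$ uniformly from $\{1,\dots,T\}$, and let $K$ be the closed convex hull of $B_r$.

Fix $\beta\in\Theta$. By Lemma A6(ii), there are $\rho_i>0$ with $H(x_i^T\beta,x_i^T\beta+\rho_i)=h^*$. For the analysis only, take a barycentric spanner of $\{x_i/\rho_i:i\in U^*\}$, without reference to $r$. By (A8) and Lemma A7, with probability at least $1-\eta-3p\sqrt\eta$, we have $\beta\in B_r$ and no spanner unit was doubled in round $r$.

On this event, let $\theta\in B_r$. Each spanner unit $j$ satisfies $|x_j^T(\theta-\beta)|\le\rho_j$, since otherwise Lemma A6(i) would give $h^*\le\kappa\eta^{1/4}$. Hence $|x_i^T(\theta-\beta)|\le p\rho_i$ for all $i\in U^*$. By Lemma A6(i) again,

$$\beta\in K,\qquad H_i(K)\le2\kappa_ph^*=1/2\quad(i\in U^*).\tag{A9}$$

The rounds use at most $kT$ measurements in expectation. Abort if they would use more than $kT/\alpha\le C\log N$, or if the inequalities in (A9) fail. Then (A9) holds without abortion with probability at least $1-2\alpha$.

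Put $h_j=2^{j-J-1}$, where $J\ge0$ is minimal with $h_0\le\varepsilon/\sqrt{8n}$. Suppose that $H_i(K)\le h_{j+1}$ for all unmeasured units, where $j<J$. By Lemmas A3(ii) and A6(iii), $K$ is a union of at most $(5/\delta)^p$ sets $Z$ with $H_i(Z)\le h_j/4$ for these units. We may therefore apply Lemma A4 with $h_j$ and error probability $\alpha/(j+1)^2$, successively for $j=J-1,\dots,0$. The cost is at most

$$C\sum_{j\ge0}\log(j+2)\,4^{-j}h_0^{-2}\le Cn .$$

The total failure probability is at most $4\alpha=\varepsilon/2$ at every $\beta\in\Theta$. Let $\tilde\beta$ be a point of the final set $K$, or an arbitrary point if it is empty. Lemma A2(ii) completes the proof. □

**Proof of Theorem 4(b).** It suffices to treat $p=3$, since further coordinates can be set to zero. Put $\lambda=\{1+\cos(2\pi/Q)\}/2\in[1/2,1)$. There are $t$ and $v\ne0$ such that

$$H(t,t+\lambda v)\le h/\sqrt Q,\qquad h:=H(t,t+v).\tag{A10}$$

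Otherwise, iterating the reverse inequality $k$ times with $\lambda^k\le1/2$ would give (B).

Let $u_1,\dots,u_Q$ be equally spaced on the unit circle, and put $n=\lceil12/h^2\rceil$. Block $j$ of the design consists of $n$ copies of $(\tfrac v2u_j,\ t+\tfrac v2)$. Consider the parameters $\beta^{(0)}=(0,0,1)$ and $\beta^{(j)}=(u_j,1)$.

Under $\beta^{(0)}$, all predictors equal $t+v/2$. Under $\beta^{(j)}$, block $j$ has predictor $t+v$, and all other predictors lie between $t$ and $t+\lambda v$. By (A10), the Hellinger distance between these two parameters lies in $[h/2,h]$ on block $j$, and is at most $h/\sqrt Q$ elsewhere.

The two laws of block $j$ are at total variation distance at least $1-e^{-nh^2/4}\ge0.95$. For an $(n,1/4)$-universal subsample of size $m$, the laws of its history under $\beta^{(0)}$ and $\beta^{(j)}$ must therefore be at distance at least $0.45$, for every $j$.

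Under $\beta^{(0)}$, some block $j$ receives at most $m/Q$ measurements in expectation. Stop the rule just before it would exceed $10m/Q$ measurements in that block. This happens with probability at most $0.1$ under $\beta^{(0)}$, so the stopped histories are still at distance at least $0.35$. Along every stopped path, the squared Hellinger distances sum to at most

$$\frac{10m}Qh^2+m\frac{h^2}Q=\frac{11m\,nh^2}N\le\frac{143m}N .$$

Lemma A2(i) gives $0.35\le\sqrt{286m/N}$. Hence $m\ge N/2400$. □

## References

1. Wang, H.; Zhu, R.; Ma, P. Optimal subsampling for large sample logistic regression. *J. Am. Stat. Assoc.* **2018**, *113*, 829–844.
2. Ai, M.; Yu, J.; Zhang, H.; Wang, H. Optimal subsampling algorithms for big data regressions. *Stat. Sin.* **2021**, *31*, 749–772.
3. Zhang, T.; Ning, Y.; Ruppert, D. Optimal sampling for generalized linear models under measurement constraints. *J. Comput. Graph. Stat.* **2021**, *30*, 106–114.
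4. Wang, J.; Wang, H.; Xiong, S. Unweighted estimation based on optimal sample under measurement constraints. *arXiv* **2022**, arXiv:2210.04079.
5. Yang, M.; Zheng, W.; Stufken, J.; Chang, M.-C.; Tian, T.; Wang, X. Nearly optimal subdata selection. *arXiv* **2026**, arXiv:2604.23930.
6. Chaudhuri, K.; Kakade, S.; Netrapalli, P.; Sanghavi, S. Convergence rates of active learning for maximum likelihood estimation. *Adv. Neural Inf. Process. Syst.* **2015**, *28*.
7. Teng, G.; Tian, B.; Zhang, Y.; Fu, S. Asymptotics of subsampling for generalized linear regression models under unbounded design. *Entropy* **2023**, *25*, 84.
8. Mason, B.; Jun, K.-S.; Jain, L. An experimental design approach for regret minimization in logistic bandits. In *Proceedings of AAAI*, 2022; arXiv:2202.02407.
9. Zhou, Y.; Price, E.; Nguyen, T. Near-polynomially competitive active logistic regression. In *Proceedings of AISTATS*, 2025; arXiv:2503.05981.
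10. Kiefer, J.; Wolfowitz, J. The equivalence of two extremum problems. *Can. J. Math.* **1960**, *12*, 363–366.
11. Freund, Y.; Seung, H.S.; Shamir, E.; Tishby, N. Selective sampling using the query by committee algorithm. *Mach. Learn.* **1997**, *28*, 133–168.
12. Dasgupta, S. Analysis of a greedy active learning strategy. *Adv. Neural Inf. Process. Syst.* **2004**, *17*.
13. Bárány, I.; Larman, D.G. Convex bodies, economic cap coverings, random polytopes. *Mathematika* **1988**, *35*, 274–291.
14. Clarkson, K.L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **1995**, *42*, 488–499.
15. Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*; Springer: New York, NY, USA, 1986.
16. Awerbuch, B.; Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **2008**, *74*, 97–114.
17. Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Geb.* **1983**, *65*, 181–237.
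18. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358.
19. Miltersen, P.B.; Nisan, N.; Safra, S.; Wigderson, A. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* **1998**, *57*, 37–49.
20. Yatracos, Y.G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Stat.* **1985**, *13*, 768–774.
21. Devroye, L.; Lugosi, G. *Combinatorial Methods in Density Estimation*; Springer: New York, NY, USA, 2001.
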